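\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\br}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Br}{\mathcal{D}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Comp}{\mathrm{Comp}}

\title{Non-Convex Self-Concordant Functions:\\ The Complexity of Hessian-Free Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many value, gradient and Hessian--vector product queries are needed, in unrestricted dimension, to reduce the regularized Newton decrement of a weakly self-concordant function to a small tolerance $\epsilon$. Goldfarb, Lai, Lin and Zhang proved an $\widetilde O(\epsilon^{-2})$ bound, assuming that all proximal subproblems met by their method are well conditioned. We show that this assumption cannot be dropped. If the self-concordance parameters are normalized, the initial gap is at most $\Delta$, and the regularized Hessian is bounded by $B^2\ge4$ at the starting point only, then the complexity is $\Theta(B\Delta^3\epsilon^{-15/4})$. A deterministic method attains this bound and no randomized method improves on it. If the quadratic base is replaced by a sufficiently large constant multiple of the logarithmic barrier of the orthant, the complexity for fixed $B$ and $\Delta$ becomes $\exp(\Theta(1/\epsilon))$, although $O(\epsilon^{-2})$ regularized Newton steps still suffice.
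\end{abstract}

\section{Introduction}

Self-concordance \cite{NN,Nes} makes it possible to analyze Newton's method without Lipschitz constants or condition numbers. Goldfarb, Lai, Lin and Zhang \cite{GLLZ} carried this analysis over to non-convex problems. They call $f$ \emph{$F$-based self-concordant} when $f+F$ is self-concordant, and \emph{weakly self-concordant} when the base $F$ is a multiple of $\|\cdot\|^2$. For any convex base and a fixed initial gap, their regularized Newton method finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations.

In large problems the Hessian is available only through Hessian--vector products (HVPs). For this setting, \cite[Theorem~A.3]{GLLZ} gives an inexact proximal point method (IPPM) that uses $\widetilde O(\epsilon^{-2})$ HVPs on weakly self-concordant functions. That result assumes a bound on the condition number of the regularized Hessian at the starting point \emph{and at the solution of every proximal subproblem} \cite[Assumption~A.2]{GLLZ}. The second requirement concerns points that have not yet been computed, and it acts much like the global Lipschitz constant that self-concordance is meant to replace. We ask what can be achieved without it, and whether a similar guarantee holds for the barrier bases that \cite{GLLZ} uses for constrained problems.

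The answer depends on how fast the conditioning can deteriorate. A function with gap $\Delta$ can force a method to travel a distance of order $\Delta/\epsilon$ in the metric of $F$. We show that, along the way, the square root of the Hessian can grow in proportion to the Bregman divergence of $F$, and that a suitable method never has to handle faster growth. This divergence is quadratic in the distance for a quadratic base, and it can be exponential for a logarithmic one.

\paragraph{Related work on Hessian-free methods}
When the gradient and the Hessian are both globally Lipschitz, $\widetilde O(\epsilon^{-7/4})$ gradients and HVPs suffice \cite{AABHM,CDHSacc}, and the logarithmic factor can be removed \cite{LL}. Our local step is in this tradition. It solves a trust-region problem on a Krylov subspace, as in \cite{GLRT}, and uses a classical Chebyshev residual polynomial \cite{Nem}. What is new is an additional step toward the starting point, which controls the Hessian when no global bound exists. The inequality behind this step is an analogue of the comparison of local norms for self-concordant barriers in \cite[Section~2.3]{NN}.

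\paragraph{Related work on lower bounds}
Carmon et al.\ introduced the non-convex chain that we use \cite{CDHS1}, and proved an $\Omega(\epsilon^{-12/7})$ bound for deterministic first-order methods under Lipschitz gradients and Hessians \cite{CDHS2}. Zhou \cite{Zhou} obtained the sharp bound $\Omega(\epsilon^{-7/4})$ by replacing each link of a non-convex chain with a long convex block. This was extended to randomized first-order methods in \cite{Zhang,ZSS}. These are the closest results to ours. We borrow the block idea, and the exponent $7/4$ below is theirs. Our additional factor comes from a funnel that makes the blocks stiff while the Hessian at the starting point stays small. Random rotations were used against matrix--vector algorithms for linear systems in \cite{DEM,Shamir}; we place an independent rotation on each edge of the chain.

Li and Pan \cite{LP} proved an $\Omega(\epsilon^{-4})$ bound for Lipschitz weakly convex functions. Their instances are nonsmooth and lie outside the present class. Hinder and Ye \cite{HY} showed that the Lipschitz constants of a logarithmic barrier can be exponentially large on a sublevel set. Our exponential bound concerns the number of queries, and it holds for every algorithm.

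\paragraph{Contributions}
Let $\Delta$ bound the initial gap and let $B^2\ge4$ bound the regularized Hessian at the starting point, relative to $\nabla^2F$. For normalized parameters, unrestricted dimension and sufficiently small $\epsilon$, we prove the following.
\begin{enumerate}
\item The query complexity of weakly self-concordant functions is $\Theta(B\Delta^3\epsilon^{-15/4})$, for deterministic and randomized methods alike. If the regularized Hessian is also bounded by $\bar B^2\ge B^2$ everywhere, it is $\Theta(\min\{\bar B,B\Delta^2\epsilon^{-2}\}\Delta\epsilon^{-7/4})$.
\item For every $1$-self-concordant base, $B\Delta\epsilon^{-7/4}e^{O(\Delta/\epsilon)}$ queries suffice. This is optimal, up to the constant in the exponent, for a large constant multiple of the logarithmic barrier of the orthant. It is already optimal for a base that is logarithmic in one variable and quadratic in the others.
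\end{enumerate}

\paragraph{Organization}
Section~\ref{sec:prelim} gives the model, the main theorems and the growth inequality. Section~\ref{sec:alg} presents the algorithm, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes. The Appendix transfers the exponential lower bound to the orthant.

\section{Function Classes and Main Results}\label{sec:prelim}

We call a closed convex function $\varphi$ with open domain \emph{$\kappa$-self-concordant} if it is $C^3$ on its domain, its Hessian is positive definite, and $|\nabla^3\varphi(p)[v,v,v]|\le2\kappa(\nabla^2\varphi(p)[v,v])^{3/2}$. As in \cite{GLLZ}, $f$ is \emph{$F$-based $\kappa$-self-concordant} if $\dom f\subseteq\dom F$ and $f+F$ is $\kappa$-self-concordant. The case $F=\frac\ell2\|\cdot\|^2$ is \emph{$(\kappa,\ell)$-weak self-concordance}.

From now on $F$ is $1$-self-concordant and $\kappa=1$. We write
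\[
P(p)=\nabla^2F(p),\qquad H(p)=\nabla^2(f+2F)(p)\succeq P(p),\qquad
\nu(p)=\sqrt{\nabla f(p)^\top H(p)^{-1}\nabla f(p)} .
\]
In the notation of \cite{GLLZ}, $\nu=\nu_{f,2F}\le\nu_{f,F}$. For a quadratic base, $\nu$ is the measure that IPPM controls when its proximal parameter is $2\ell$.

\begin{definition}\label{def:class}
Let $\Delta>0$, $2\le B<\infty$ and $B\le\bar B\le\infty$. The class $\mathcal F_F(\Delta,B,\bar B)$ consists of the pairs $(f,p_0)$ in which $f$ is $F$-based $1$-self-concordant,
\[
f(p_0)-\inf f\le\Delta,\qquad H(p_0)\preceq B^2P(p_0),\qquad H(p)\preceq\bar B^2P(p)\ \text{ for all }p\in\dom f .
\]
The last condition is void when $\bar B=\infty$.
\end{definition}

An algorithm knows $F$, $p_0$ and the parameters. A \emph{query} $(p,v)$ returns $f(p)$, $\nabla f(p)$ and $\nabla^2f(p)v$, or reports that $p\notin\dom f$. Queries and output are arbitrary measurable functions of earlier answers and a random seed. All other computation is free.

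\begin{definition}
Given a base $F$ in each dimension, $\Comp_F(\Delta,B,\bar B,\epsilon)$ is the least $k$ with the following property. In every dimension there is a randomized algorithm that, on every member of $\mathcal F_F(\Delta,B,\bar B)$, makes at most $k$ queries and with probability at least $1/2$ outputs $p\in\dom f$ with $\nu(p)\le\epsilon$.
\end{definition}

All implied constants below are absolute, and $c_0>0$ is a sufficiently small absolute constant.

\begin{theorem}\label{thm:quad}
Let $F=\frac12\|\cdot\|^2$ and $0<\epsilon\le c_0\min\{1,\Delta\}$. Then
\[
\Comp_F(\Delta,B,\bar B,\epsilon)=\Theta\Big(\min\Big\{\bar B,\ \frac{B\Delta^2}{\epsilon^2}\Big\}\,\frac{\Delta}{\epsilon^{7/4}}\Big).
\]
In particular, $\Comp_F(\Delta,B,\infty,\epsilon)=\Theta(B\Delta^3\epsilon^{-15/4})$. A deterministic algorithm attains the upper bound, and the lower bound holds for $C^\infty$ functions that are finite everywhere.
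\end{theorem}

\begin{theorem}\label{thm:log}
Let $0<\epsilon\le c_0\min\{1,\Delta\}$. For every $1$-self-concordant base $F$, a deterministic algorithm gives
\[
\Comp_F(\Delta,B,\infty,\epsilon)\le B\Delta\epsilon^{-7/4}e^{O(\Delta/\epsilon)} .
\]
There is an absolute constant $K\ge1$ such that $\Comp_F(\Delta,B,\infty,\epsilon)\ge B\Delta\epsilon^{-7/4}e^{\Omega(\Delta/\epsilon)}$ for each of the bases
\[
F(s,x)=K\big(\tfrac12\|x\|^2-\log s\big)\qquad\text{and}\qquad F(p)=-K\textstyle\sum_i\log p_i .
\]
\end{theorem}

\begin{remark}
A $(\kappa,\ell)$-weakly self-concordant $f$ with $\ell>0$ is normalized by passing to $\kappa^2f(p/(\kappa\sqrt\ell))$. This replaces $(\Delta,\epsilon)$ with $(\kappa^2\Delta,\kappa\epsilon)$. So if the only bound on the Hessian is $\nabla^2f(p_0)+2\ell I\preceq B^2\ell I$, the complexity for small $\epsilon$ is $\Theta(B\kappa^{9/4}\Delta^3\epsilon^{-15/4})$.
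\end{remark}

\begin{remark}
For the quadratic base, $H(p_0)$ has condition number at most $B^2$. The case $\bar B=\infty$ of Theorem~\ref{thm:quad} therefore shows that no method achieves $\widetilde O(\epsilon^{-2})$ under the starting-point half of \cite[Assumption~A.2]{GLLZ} alone. When $\bar B=B$ the whole assumption holds, so under that assumption no method improves on $B\Delta\epsilon^{-7/4}$.
\end{remark}

\subsection{Growth of the Hessian}

For a $1$-self-concordant $\varphi$, let $\|v\|_p^2=\nabla^2\varphi(p)[v,v]$, let $\|\cdot\|_p^*$ be the dual norm, and let $\Br_\varphi(q,p)=\varphi(q)-\varphi(p)-\nabla\varphi(p)^\top(q-p)$. Put $\omega(u)=u-\log(1+u)$ and $\omega_\star(u)=-u-\log(1-u)$. We use the following facts from \cite[Chapter~5]{Nes}.
\begin{enumerate}
\item[(S1)] If $\|v\|_p<1$, then $p+v\in\dom\varphi$ and $(1-\|v\|_p)\|\cdot\|_p\le\|\cdot\|_{p+v}\le(1-\|v\|_p)^{-1}\|\cdot\|_p$.
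\item[(S2)] We have $\Br_\varphi(q,p)\ge\omega(\|q-p\|_p)$. If $\|q-p\|_p<1$, then $\Br_\varphi(q,p)\le\omega_\star(\|q-p\|_p)$.
\item[(S3)] If $\lambda=\|\nabla\varphi(p)\|_p^*<1$, then $\varphi$ has a minimizer $\hat p$, and $\|\hat p-p\|_p\le\lambda/(1-\lambda)$.
\item[(S4)] Sums and Fenchel conjugates of $1$-self-concordant functions are $1$-self-concordant.
\end{enumerate}

\begin{proposition}\label{prop:growth}
If $\varphi$ is $1$-self-concordant and $p_0,p\in\dom\varphi$, then for every $v$,
\[
\|p_0-p\|_p\le\tfrac12+2\Br_\varphi(p_0,p)\qquad\text{and}\qquad
\|v\|_p\le\big(2+4\Br_\varphi(p_0,p)\big)\|v\|_{p_0}.
\]
\end{proposition}
\begin{proof}
The first bound follows from (S2) and $\omega(u)\ge u/2-1/4$. For the second, scale $v$ so that $\|v\|_{p_0}=1/2$ and apply the first bound to $p_0\pm v$:
\[
\|v\|_p\le\tfrac12\sum_\pm\|p_0\pm v-p\|_p\le\tfrac12+\sum_\pm\Br_\varphi(p_0\pm v,p)
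=\tfrac12+2\Br_\varphi(p_0,p)+\sum_\pm\Br_\varphi(p_0\pm v,p_0).
\]
The last sum is at most $2\omega_\star(1/2)\le1/2$.
\end{proof}

\section{Algorithm}\label{sec:alg}

In this section $\|\cdot\|_p$ is the local norm of $\varphi=f+2F$, and $r=\sqrt{\epsilon/6}\le1/8$.

\subsection{A Krylov Step}

Fix $p\in\dom f$ with $g=\nabla f(p)\ne0$, and suppose that we know a number $G$ with $H(p)\preceq G^2P(p)$. Make a linear change of coordinates so that $P(p)=I$; this needs no queries. Write $H=H(p)$, so that $\nabla^2f(p)=H-2I$, and define
\begin{gather*}
k=\lceil G/\sqrt r\,\rceil,\qquad\mathcal K=\mathrm{span}\{g,Hg,\dots,H^kg\},\\
m(v)=g^\top v+\tfrac12\nabla^2f(p)[v,v],\qquad M=\nabla^2f(p)+2rH .
\end{gather*}
Let $\Pi$ be the polynomial of degree $k$ with $\Pi(2G^2\sin^2\vartheta)=\frac{\sin((2k+1)\vartheta)}{(2k+1)\sin\vartheta}$. Then $\Pi(0)=1$ and
\begin{equation}\label{eq:cheb}
|\Pi(\lambda)|\le1,\qquad\lambda\Pi(\lambda)^2\le\frac{2G^2}{(2k+1)^2}\le\frac r2\qquad(0\le\lambda\le2G^2).
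\end{equation}
Write $\Pi(\lambda)=1+\lambda\Pi_1(\lambda)$. With $k+1$ HVPs we can compute both of
\begin{equation}\label{eq:steps}
v^{\rm tr}\in\mathop{\rm argmin}\{m(v):v\in\mathcal K,\ \|v\|_p\le r\},\qquad v^\circ=\Pi_1(M)g .
\end{equation}

\begin{lemma}\label{lem:krylov}
If $m(v^{\rm tr})\le-r^3$, then $f(p+v^{\rm tr})\le f(p)-r^3/2$. Otherwise $p+v^\circ\in\dom f$ and $\nu(p+v^\circ)\le\epsilon$.
\end{lemma}
\begin{proof}
Since $f=(f+F)-F$ and $a^{3/2}+b^{3/2}\le(a+b)^{3/2}$, we have $|\nabla^3f(q)[v,v,v]|\le2\|v\|_q^3$ on $\dom f$. A symmetric trilinear form attains its norm on the diagonal. By (S1) and $2(8/7)^3\le3$, Taylor's formula gives, for $\|v\|_p\le r$,
\begin{equation}\label{eq:taylor}
|f(p+v)-f(p)-m(v)|\le\tfrac12r^3,\qquad\|\nabla f(p+v)-g-\nabla^2f(p)v\|_p^*\le\tfrac32r^2 .
\end{equation}
This proves the first claim.

Now suppose that $m(v^{\rm tr})>-r^3$, and put $\tilde m(v)=g^\top v+\frac12v^\top Mv=m(v)+r\|v\|_p^2$. Every $v\in\mathcal K$ with $\|v\|_p=r$ satisfies
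\[
v^\top Mv=m(v)+m(-v)+2r^3>0\qquad\text{and}\qquad\tilde m(v)>0 .
\]
So the compression $\tilde M$ of $M$ to $\mathcal K$ has spectrum in $(0,2G^2]$, and $\tilde m$ is convex on $\mathcal K$. As $\tilde m(0)=0$, every $v\in\mathcal K$ with $\tilde m(v)\le0$ has $\|v\|_p<r$, and hence $\tilde m(v)>-r^3$. Taking the minimizer of $\tilde m$ on $\mathcal K$ gives $g^\top\tilde M^{-1}g\le2r^3$.

Since $M^jg=\tilde M^jg$ for $j\le k$, \eqref{eq:cheb} yields
\[
2\tilde m(v^\circ)=g^\top\tilde M^{-1}\big(\Pi(\tilde M)^2-I\big)g\le0,\qquad
\|g+Mv^\circ\|^2=\|\Pi(\tilde M)g\|^2\le\tfrac r2\,g^\top\tilde M^{-1}g\le r^4 .
\]
Thus $\|v^\circ\|_p<r$. Because $H\succeq I$, we get $\|g+\nabla^2f(p)v^\circ\|_p^*\le r^2+2r\|v^\circ\|_p\le3r^2$. By \eqref{eq:taylor} and (S1), $\nu(p+v^\circ)\le\frac87\cdot\frac92r^2\le\epsilon$.
\end{proof}

\subsection{Anchored Krylov Method}

Proposition~\ref{prop:growth} supplies a value of $G$. The difficulty is that $\Br_\varphi(p_0,p)$ contains the term $\nabla f(p)^\top(p-p_0)$, which may be very large. When it is, a step toward $p_0$ decreases $f$ and needs no HVP. This leads to Algorithm~\ref{alg}.

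\begin{algorithm}[ht]
\caption{Anchored Krylov Method}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $p_0,B,\bar B,\epsilon$. Set $r\gets\sqrt{\epsilon/6}$ and $p\gets p_0$.
\While{$\nabla f(p)\ne0$}
\State $E\gets1+f(p_0)-f(p)+2\Br_F(p_0,p)$, \quad $\rho\gets\nabla f(p)^\top(p-p_0)$.
\If{$\rho>E$}
\State $p\gets p+\frac r{4\rho}(p_0-p)$.
\Else
\State $\theta\gets\|P(p_0)^{1/2}P(p)^{-1/2}\|$, \quad $G\gets\min\{\bar B,8B\theta E\}$.
\State Compute $v^{\rm tr}$ and $v^\circ$ by \eqref{eq:steps}.
\State \textbf{if} $m(v^{\rm tr})\le-r^3$ \textbf{then} $p\gets p+v^{\rm tr}$ \textbf{else return} $p+v^\circ$.
\EndIf
\EndWhile
\State \textbf{return} $p$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:quad} and \ref{thm:log}]
We show by induction that each update of $p$ has local norm at most $r$ and decreases $f$ by at least $r^3/2$. The induction hypothesis gives $E\ge1$, and by definition $\Br_\varphi(p_0,p)=E-1+\rho$.

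If $\rho>E$, Proposition~\ref{prop:growth} gives $\|p_0-p\|_p\le4\rho$, so the step has norm at most $r$. By (S2) and the convexity of $F$, it decreases $f$ by at least $r/4-\omega_\star(r)\ge r/4-r^2\ge r^3/2$. If $\rho\le E$, the same proposition gives
\[
H(p)\preceq(8E)^2H(p_0)\preceq(8B\theta E)^2P(p).
\]
Hence Lemma~\ref{lem:krylov} applies. This completes the induction and shows that the output satisfies $\nu\le\epsilon$.

There are therefore $J\le2\Delta/r^3$ updates, of total length at most $rJ\le12\Delta/\epsilon$. If $G_{\max}\ge1$ bounds the values of $G$ used, the number of queries is $O(G_{\max}\Delta\epsilon^{-7/4})$.

For the quadratic base, $\theta=1$ and $2\Br_F(p_0,p)=\|p-p_0\|^2\le(rJ)^2$. So $E=O(\Delta^2/\epsilon^2)$, which gives the upper bound of Theorem~\ref{thm:quad}.

For a general base, each step has norm at most $r$ in the local norm of $F$. By (S1), it changes $\nabla F$ by at most $2r$ in the dual norm, and the local norms of $F$ at all iterates agree up to the factor $\Lambda=(1-r)^{-J}\le e^{2rJ}$. Thus $\theta\le\Lambda$ and
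\[
\Br_F(p_0,p)\le(\nabla F(p)-\nabla F(p_0))^\top(p-p_0)\le2(\Lambda rJ)^2 .
\]
We may therefore take $G_{\max}=Be^{O(\Delta/\epsilon)}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The hard function has a scalar variable $t$ and a vector variable $x$. It is a funnel around the kernel of a random matrix $A$. The funnel is wide at the starting point $t=3D$ and narrow for $t\le2D$. A slope of order $\epsilon$ confines the nearly stationary points to the narrow part, where we place a non-convex chain. Each link of the chain requires the algorithm to find a new vector in $\ker A$.

Throughout, $C$ denotes absolute constants. We fix a nondecreasing $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,1]$ and $\sigma=1$ on $[2,\infty)$.

\subsection{The Funnel}

For a scalar $w$ and a vector $z$, define
\begin{gather*}
\Phi(w,z)=\max_{\|y\|<\alpha<1}\big\{-\alpha w+y^\top z+\log(\alpha^2-\|y\|^2)+\log(1-\alpha)\big\},\\
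S(w,z)=\Phi(w,z)-\Phi(w,0).
\end{gather*}
Up to the sign of $w$, the function $\Phi$ is the conjugate of the standard barrier of a truncated second-order cone. That set is bounded, so $\Phi$ is finite everywhere. It is $C^\infty$, and it is $1$-self-concordant by (S4). Its gradient is $(-\alpha,y)$, where $(\alpha,y)$ is the maximizer. One may think of $S$ as a smoothed version of $\max\{0,\|z\|-w\}$.

\begin{lemma}\label{lem:funnel}
Let $w\ge1$ and $\nabla\Phi(w,z)=(-\alpha,y)$.
\begin{enumerate}
\item[(i)] For every $\dot\xi=(\dot w,\dot z)$, we have $(\nabla^2\Phi(w,z)[\dot\xi,\dot\xi])^{1/2}\le\alpha(|\dot w|+\|\dot z\|)$. If $z=0$, then $\alpha\le2/w$.
\item[(ii)] We have $S\ge0$, and $\dot w\,\partial_wS+z^\top\nabla_zS\ge0$ whenever $\dot w\le w$.
\item[(iii)] If $w=1$ and $\|y\|\le1/4$, then $\|z\|\le8\|y\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The optimality conditions are
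\begin{equation}\label{eq:opt}
z=\frac{2y}{\alpha^2-\|y\|^2},\qquad w=\frac{2\alpha}{\alpha^2-\|y\|^2}-\frac1{1-\alpha}.
\end{equation}
At $(w,0)$ we have $y=0$, and the corresponding value $\alpha_0$ solves $w=2/\alpha_0-1/(1-\alpha_0)$. Hence $\alpha_0\le2/w$. In general $w\ge2/\alpha-1/(1-\alpha)$. The right side is decreasing in $\alpha$, so $\alpha\ge\alpha_0$.

(i) Up to the sign of $\dot w$, the left side is the support function of the unit ball of the barrier's local norm at $(\alpha,y)$. By (S1), each $(\dot\alpha,\dot y)$ in that ball satisfies $\|y\pm\dot y\|\le\alpha\pm\dot\alpha$. Hence $|\dot\alpha|\le\alpha$ and $\|\dot y\|\le\alpha$.

(ii) Convexity and $\nabla_z\Phi(w,0)=0$ give $S\ge0$. We have $\partial_wS=\alpha_0-\alpha\le0$, so it suffices to treat $\dot w=w$. By \eqref{eq:opt}, $-\alpha w+y^\top z=\frac\alpha{1-\alpha}-2$. Thus $w\,\partial_wS+z^\top\nabla_zS=\frac\alpha{1-\alpha}-\frac{\alpha_0}{1-\alpha_0}\ge0$.

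(iii) Here $\alpha_0=2-\sqrt2$, so $\alpha^2-\|y\|^2\ge1/4$. Apply \eqref{eq:opt}.
\end{proof}

\subsection{The Hard Function}

Let $c_1\le1/8$ be a positive absolute constant, fixed after \eqref{eq:h}. Given $r\in(0,1]$, $G\ge1$ and $D\ge1/c_1$, put
\[
\eta=r^2/200,\qquad T=\lfloor G/\sqrt r\rfloor,\qquad N=\lfloor c_1D/r\rfloor,\qquad L=N(T+1)-1 .
\]

\paragraph{The matrix}
The vector $x$ has blocks $x_{j,i}\in\br^d$ for $1\le j\le N$ and $0\le i\le T$. We also number the pairs $(j,i)$ lexicographically by $m=0,\dots,L$, and use the two indexings interchangeably. Let $U_1,\dots,U_L$ be orthogonal $d\times d$ matrices, let $u_0$ be a fixed unit vector, and let $u_m=U_mu_{m-1}$. With $\mu_0=\mu_T=1$ and $\mu_i=T^{-1/2}$ for $0<i<T$, define
\begin{gather*}
(Ax)_{j,i}=\frac1{\sqrt T}\Big(\frac{x_{j,i}}{\mu_i}-\frac{U_{j,i}x_{j,i-1}}{\mu_{i-1}}\Big)\qquad(1\le j\le N,\ 1\le i\le T),\\
a_j=u_{j,0}^\top x_{j,0}/r,\qquad b_j=u_{j,T}^\top x_{j,T}/r .
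\end{gather*}
Let $e_j$ be the vector with blocks $\mu_iu_{j,i}$ in positions $(j,0),\dots,(j,T)$ and zeros elsewhere. Then $\|A\|\le2$, $Ae_j=0$ and $\|e_j\|^2\le3$. Moreover, for all $x$ and $y$,
\begin{equation}\label{eq:A}
r|b_j-a_j|\le T\|Ax\|,\qquad\|y\|\le\sqrt2\,T\|A^\top y\| .
\end{equation}
The first bound follows from the telescoping identity $r(b_j-a_j)=\sqrt T\sum_iu_{j,i}^\top(Ax)_{j,i}$. For the second, solve $Ax'=y$ recursively with $x'_{j,0}=0$. Then $\|x'_{j,i}\|\le\mu_iT(\sum_l\|y_{j,l}\|^2)^{1/2}$, so $\|x'\|\le\sqrt2\,T\|y\|$. Now use $\|y\|^2=(A^\top y)^\top x'$.

\paragraph{The chain}
Let $\psi(a)=1/(1+e^{-a})$ and $b_0=2$. Adapting the two-sided chain of \cite{CDHS1}, put
\[
h(x)=r^3\sum_{j=1}^Nh_j,\qquad h_j=\sigma(-b_{j-1})\psi(-a_j)-\sigma(b_{j-1})\psi(a_j)-1 .
\]
Each $h_j$ is nonincreasing in both of its arguments, and it equals $-1$ when $|b_{j-1}|\le1$. Since $\psi'>1/25$ on $[-3,3]$,
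\begin{equation}\label{eq:push}
|b_{j-1}|\ge2\ \text{ and }\ |a_j|\le3\quad\Longrightarrow\quad\partial h_j/\partial a_j\le-1/25 .
\end{equation}
Different terms depend on disjoint blocks of $x$, and the functions $a\psi'(a)$ and $b\sigma'(b)$ are bounded. Hence
\begin{equation}\label{eq:h}
-2Nr^3\le h\le0,\quad|x^\top\nabla h|\le C_1Nr^3,\quad\|\nabla h\|\le Cr^2\sqrt N,\quad\|\nabla^2h\|,\|\nabla^3h\|\le C,
\end{equation}
with an absolute constant $C_1\ge1$. We take $c_1=1/(1000C_1)$, so that $C_1Nr^3\le\eta D/5$.

\paragraph{The width}
The optimization variable is $p=(s,x)$. We treat two unscaled bases $\bar F$ together.
\begin{itemize}
\item \emph{Quadratic case.} Here $\bar F=\frac12s^2+\frac12\|x\|^2$, $t=s$ and $w=1+\int_{-\infty}^{t-2D}\int_{\tau-G}^\tau\sigma(u)\,du\,d\tau$. We take $G=\min\{\bar B,BD^2/8\}$.
\item \emph{Logarithmic case.} Here $\bar F=-\log s+\frac12\|x\|^2$, $t=2D+\log s$ and $w=1+\frac12\int_0^s\sigma(u)\,du$. We take $G=Be^D/2$, and $\bar B=\infty$.
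\end{itemize}
In both cases $w$, viewed as a function of $t\in\br$, satisfies
\begin{equation}\label{eq:w}
w=1\ \text{ for }t\le2D,\qquad0\le w'\le w,\qquad G\le B\,w(3D).
\end{equation}
Indeed, in the quadratic case $0\le w'\le G$ and $0\le w''\le1$, so $(w')^2\le2(w-1)\le w^2$. Also $w(3D)\ge\frac D2\min\{G,D/4\}\ge\min\{G,D^2/8\}$. In the logarithmic case $w'=s\sigma(s)/2\le s/2\le w$, and $s=e^D$ when $t=3D$.

With the cutoff $\chi(t,x)=(1-\sigma(t/D))(1-\sigma(\|x\|/D))$, the unscaled hard function is
\begin{equation}\label{eq:hard}
\bar f=S\big(w(t),GAx\big)+\chi(t,x)h(x)+\eta\Big(\sqrt{1+t^2}+\sqrt{1+\|x\|^2}\Big).
\end{equation}
The starting point $p_0$ is given by $t=3D$ and $x=0$. The first two terms vanish there, and $S\ge0$ everywhere. Hence
\begin{equation}\label{eq:gap}
\bar f(p_0)-\inf\bar f\le3\eta D+2Nr^3\le r^2D .
\end{equation}

\begin{lemma}\label{lem:member}
There are absolute constants $K_1,K_2\ge1$ such that $f=K_2\bar f$ and $F=K_1K_2\bar F$ satisfy $(f,p_0)\in\mathcal F_F(K_2r^2D,B,\bar B)$ for every choice of $U_1,\dots,U_L$.
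\end{lemma}
\begin{proof}
Dots denote derivatives along a straight line in the variable $p$ with direction $v$. Put $|v|^2=\nabla^2\bar F(p)[v,v]=\dot t^2+\|\dot x\|^2$. In both cases,
\[
|\ddot t|\le|v|^2,\quad|\dddot t|\le2|v|^3,\quad|\dot w|\le w|v|,\quad|\ddot w|\le C|v|^2,\quad|\dddot w|\le C|v|^3 .
\]
In the logarithmic case the last two bounds hold because $\sigma'$ is supported on $[1,2]$.

Let $\xi=(w,GAx)$ and $Q=\nabla^2\Phi(\xi)[\dot\xi,\dot\xi]$. The second and third derivatives of $\Phi(\xi)$ along the line are
\[
Q-\alpha\ddot w\qquad\text{and}\qquad\nabla^3\Phi[\dot\xi,\dot\xi,\dot\xi]+3\ddot w\,\nabla^2\Phi[\dot\xi,(1,0)]-\alpha\dddot w .
\]
By Lemma~\ref{lem:funnel}(i) and $\alpha<1$, the third derivative is at most $2Q^{3/2}+C|v|^2\sqrt Q+C|v|^3$ in absolute value. The same formulas apply to $\Phi(w,0)$, where the analogue of $Q$ is at most $(2\dot w/w)^2\le4|v|^2$.

Let $R(t,x)$ be the sum of the last two terms of \eqref{eq:hard}. The $k$th derivative of $\chi$ is $O(D^{-k})$ for $k\le3$, and \eqref{eq:h} gives $|h|,\|\nabla h\|\le CD$. So $\partial_tR$, $\nabla^2R$ and $\nabla^3R$ are bounded by absolute constants. Adding the three contributions, we obtain an absolute constant $C_2$ with
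\begin{equation}\label{eq:sc}
\big|\nabla^2\bar f(p)[v,v]-Q\big|\le C_2|v|^2,\qquad\big|\nabla^3\bar f(p)[v,v,v]\big|\le C_2(Q+|v|^2)^{3/2}.
\end{equation}

Take $K_1=2(C_2+25)$ and $K_2=3K_1^2$. The second derivative of $\bar f+K_1\bar F$ is at least $Q+|v|^2$, and its third derivative is at most $3K_1(Q+|v|^2)^{3/2}$ in absolute value. This function is closed, because $\bar f$ is bounded below and continuous on $\dom\bar F$. Therefore $f+F=K_2(\bar f+K_1\bar F)$ is $1$-self-concordant.

The gap is bounded by \eqref{eq:gap}, so it remains to bound $H$. If $\sqrt Q\le5B'|v|$ for some $B'\ge2$, then
\[
\frac{v^\top Hv}{v^\top Pv}\le2+\frac{25B'^2+C_2}{K_1}\le2+\frac{B'^2}2\le B'^2 .
\]
At $p_0$, Lemma~\ref{lem:funnel}(i) and \eqref{eq:w} give $\sqrt Q\le\frac2w(w+2G)|v|\le5B|v|$. In the quadratic case $|\dot w|\le G|v|$, so $\sqrt Q\le3G|v|\le3\bar B|v|$ at every point.
\end{proof}

\subsection{Location of the Stationary Points}

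\begin{lemma}\label{lem:grad}
Regard $\bar f$ as a function of $(t,x)$. Unless both $\|x\|<D$ and $|b_N|\ge2$, there is a direction $(\tau,v)\ne0$ along which the derivative of $\bar f$ is at least $\frac\eta2\|(\tau,v)\|$. If $\|x\|\ge D$, one can take $v\in\{0,x\}$.
\end{lemma}
\begin{proof}
\emph{Case 1: $t\ge2D$.} Take the direction $(1,x)$. The term $\chi h$ has zero gradient. The funnel term has nonnegative derivative, by Lemma~\ref{lem:funnel}(ii) and $w'\le w$. The last term contributes at least $\eta\big(\frac12+\|x\|^2/\sqrt{1+\|x\|^2}\big)\ge\frac\eta2\sqrt{1+\|x\|^2}$.

\emph{Case 2: $D\le t<2D$.} Take $(1,0)$. We have $w'=0$ and $h\,\partial_t\chi\ge0$, and the last term contributes at least $\eta/2$.

\emph{Case 3: $t<D$ and $\|x\|\ge D$.} Take $(0,x)$. The funnel term has nonnegative derivative, and $h\,x^\top\nabla_x\chi\ge0$. By \eqref{eq:h}, the derivative of $\bar f$ is at least $\eta\|x\|/\sqrt2-\eta D/5\ge\eta\|x\|/2$.

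\emph{Case 4: $t<D$ and $\|x\|<D$.} Here $w=\chi=1$ near the point. We assume that $\|\nabla_x\bar f\|<\eta/2$ and prove that $|b_N|\ge2$. With $z=GAx$ and $y=\nabla_z\Phi(1,z)$, the assumption gives
\begin{equation}\label{eq:balance}
\|GA^\top y+\nabla h\|\le2\eta .
\end{equation}
The blocks $(j,0)$ and $(j,T)$ of $\nabla h$ are $\lambda_ju_{j,0}$ and $\lambda_j'u_{j,T}$, where $\lambda_j,\lambda'_j\le0$. Its other blocks are zero. Testing \eqref{eq:balance} against $\sum_j(\lambda_j+\lambda'_j)e_j\in\ker A$ gives $\|\lambda+\lambda'\|\le2\sqrt3\,\eta$. Since the signs agree,
\[
\|\nabla h\|\le\|\lambda+\lambda'\|\le4\eta=r^2/50 .
\]
Now \eqref{eq:balance} gives $\|GA^\top y\|\le6\eta$, and \eqref{eq:A} gives $\|y\|\le9\eta T/G\le1/4$. By Lemma~\ref{lem:funnel}(iii) and \eqref{eq:A},
\[
|b_j-a_j|\le\frac{T\|z\|}{rG}\le\frac{72\eta T^2}{rG^2}\le\frac{72}{200}<1\qquad\text{for all }j .
\]
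Suppose that $|b_{j-1}|\ge2$. As $r^2|\partial h_j/\partial a_j|=|\lambda_j|\le r^2/50$, \eqref{eq:push} forces $|a_j|>3$, and so $|b_j|>2$. Induction from $b_0=2$ finishes the proof.
\end{proof}

We now choose the remaining parameters:
\begin{equation}\label{eq:param}
\eta=100K_1\epsilon,\qquad r=\sqrt{200\eta},\qquad D=\Delta/(K_2r^2).
\end{equation}
If $c_0$ is small enough, then $r\le1$, $D\ge1/c_1$ and $3\epsilon\le r$. By Lemma~\ref{lem:member}, $(f,p_0)\in\mathcal F_F(\Delta,B,\bar B)$.

\begin{lemma}\label{lem:nu}
If $p=(s,x)$ satisfies $\nu(p)\le\epsilon$, then $\|x\|\le2D$ and $|u_L^\top x_L|\ge r$.
\end{lemma}
\begin{proof}
The function $f+2\Br_F(\cdot,p)$ is $1$-self-concordant, with gradient $\nabla f(p)$ and Hessian $H(p)$ at $p$. By (S3) it has a minimizer $\hat p=(\hat s,\hat x)$ with $|\hat p-p|\le2\epsilon$, where $|\cdot|$ is the local norm of $\bar F$ at $p$. Optimality gives
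\begin{equation}\label{eq:prox}
\nabla_p\bar f(\hat p)=2K_1\big(\nabla\bar F(p)-\nabla\bar F(\hat p)\big).
\end{equation}
Thus $\nabla_x\bar f(\hat p)=2K_1(x-\hat x)$. Also, $\partial_t\bar f(\hat p)$ equals $2K_1(s-\hat s)$ in the quadratic case and $2K_1(s-\hat s)/s$ in the logarithmic case. In both cases, $\|\nabla_{(t,x)}\bar f(\hat p)\|=2K_1|\hat p-p|<\eta/2$. Lemma~\ref{lem:grad} gives $\|\hat x\|<D$ and $|u_L^\top\hat x_L|\ge2r$. The claim follows because $\|x-\hat x\|\le r\le D$.
\end{proof}

\subsection{Randomized Algorithms}

Let $U_1,\dots,U_L$ be independent and Haar distributed, with $d>3L$. Consider a deterministic procedure that works in rounds. In each round it uses the earlier answers to choose, for every $m$, at most three products of the form $U_mv$ or $U_m^\top v$. It then receives all of them. Let $\mathcal H_l$ be the history of the first $l$ rounds.

\begin{lemma}\label{lem:rounds}
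Let $0\le l<m\le L$. Let $V$ be a subspace of dimension at most $3L$ that is a measurable function of $(\mathcal H_l,U_{m+1},\dots,U_L)$, and let $\pi_V$ be the orthogonal projection onto $V$. Then
\[
\EE\|\pi_Vu_m\|\le(l+1)\gamma,\qquad\text{where }\gamma=\sqrt{3L/(d-3L)} .
\]
\end{lemma}
\begin{proof}
Let $W_m^l$ be spanned by the arguments of the products with $U_m$ and the results of the products with $U_m^\top$ in the first $l$ rounds. Its dimension is at most $3L$, and the history determines $U_m$ on it. A Haar matrix conditioned on its restriction to a fixed subspace is a uniformly random isometry between the two orthogonal complements; see, e.g., \cite[Lemma~3]{Shamir}. Each product concerns one matrix and has an argument fixed by the past. Applying this fact one product at a time, we see that, given $\mathcal H_l$, the matrices are independent and $U_m$ restricts to a uniformly random isometry from $(W_m^l)^\perp$ onto $(U_mW_m^l)^\perp$.

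Condition on $\mathcal H_l$ and on all $U_i$ with $i\ne m$. This fixes $V$, $W_m^l$ and $u_{m-1}$. The image under $U_m$ of the component of $u_{m-1}$ orthogonal to $W_m^l$ is uniform on a sphere of radius at most one, in a subspace of dimension at least $d-3L$. Its projection onto $V$ has mean squared norm at most $\gamma^2$. Hence
\[
\EE\|\pi_Vu_m\|\le\gamma+\EE\|\pi_{W_m^l}u_{m-1}\| .
\]
The last term vanishes when $l=0$. When $l\ge1$, the subspace $W_m^l$ is a function of $(\mathcal H_{l-1},U_m)$. By induction on $l$, the last term is then at most $l\gamma$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:quad} and \ref{thm:log}]
Consider an algorithm that makes $k_0<L/2$ queries, and fix its random seed. We simulate it by a procedure with $2k_0$ rounds. In round $l$, the procedure uses one product to compute $u_l=U_lu_{l-1}$.

For $k\ge0$, define $f_k$ like $f$, but with $h_j$ replaced by $-1$ for every $j\ge2$ such that the pair $(j-1,T)$ has number greater than $2k$. The remaining terms of $h$ involve only $u_0,\dots,u_{2k+1}$. The procedure answers query number $k+1$ according to $f_k$, using two rounds. In round $2k+1$ it applies $A$ to the $x$-components of the query point and of the query direction. In round $2k+2$ it applies $A^\top$ to the $z$-components of $\nabla\Phi(\xi)$ and of $\nabla^2\Phi(\xi)\dot\xi$. These data determine the value, gradient and HVP of $f_k$. Each round uses at most three products per matrix. The domain of $f$ is known, so infeasible queries need no such products.

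Let $x^k$ be the $x$-component of the point produced after $k$ simulated answers. This is a query point if $k<k_0$ and the output if $k=k_0$. It is a function of $\mathcal H_{2k}$. Call the run \emph{bad} if there are $k\le k_0$ and $m>2k$ with
\[
\|x^k\|\le2D\qquad\text{and}\qquad|u_m^\top x^k_m|\ge r .
\]
Apply Lemma~\ref{lem:rounds} with $V=\mathrm{span}\{x_m^k\}$. By Markov's inequality and a union bound, the run is bad with probability at most $2DL^3\gamma/r$. This is less than $1/4$ for a suitable $d=O(L^7D^2/r^2)$.

Suppose that the run is not bad. If $\|x^k\|>2D$, then $\chi=0$ near the query point. If $\|x^k\|\le2D$, then every replaced term has $|b_{j-1}|<1$, so it equals $-1$ near the query point. In either case $f_k=f$ in a neighborhood of that point. By induction on $k$, the simulated run coincides with the true run on $f$. Since $L>2k_0$, Lemma~\ref{lem:nu} shows that the output fails to satisfy $\nu\le\epsilon$.

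Averaging over the seed, we find matrices $U_1,\dots,U_L$ for which the algorithm succeeds with probability less than $1/4$. With \eqref{eq:param}, this gives
\[
\Comp_F(\Delta,B,\bar B,\epsilon)\ge\frac L2\ge\frac{NT}2\ge\frac{c_1DG}{8r^{3/2}}=\Omega\big(G\Delta\epsilon^{-7/4}\big),\qquad D=\Theta(\Delta/\epsilon).
\]
Put $K=K_1K_2$. In the quadratic case $G=\min\{\bar B,BD^2/8\}$. Rescaling the variables turns the base $\frac K2\|\cdot\|^2$ into $\frac12\|\cdot\|^2$ and preserves $\nu$, $\Delta$, $B$ and $\bar B$. This proves Theorem~\ref{thm:quad}. In the logarithmic case $G=Be^D/2$, and the constant factor is absorbed into the exponent because $\Delta/\epsilon\ge1/c_0$. This proves Theorem~\ref{thm:log} for the first base. The second base is treated in the Appendix.
\end{proof}

\begin{remark}
Theorem~\ref{thm:quad} also holds for the criterion $\|\nabla f_{1/2}(p)\|\le\epsilon$, where $f_{1/2}(p)=\min_q\{f(q)+\|q-p\|^2\}$ is the Moreau envelope. Indeed, $\|\nabla f_{1/2}(p)\|=2\|p-\hat p\|$, and Lemma~\ref{lem:nu} uses $\nu(p)\le\epsilon$ only to bound this distance. Conversely, (S3) gives $\|\nabla f_{1/2}(p)\|\le4\nu(p)$ when $\nu(p)\le1/2$.
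\end{remark}

\section{Conclusions}\label{sec:concl}

For weakly self-concordant functions, a Hessian bound at one point is enough for a dimension-free Hessian-free guarantee, and the optimal exponent of $1/\epsilon$ is then $15/4$. For the two logarithmic bases of Theorem~\ref{thm:log}, no guarantee polynomial in $1/\epsilon$ follows from such a bound. The regularized Newton method of \cite{GLLZ} needs $O(\epsilon^{-2})$ iterations in all these cases, so its independence of the base does not carry over to HVP methods.

These are worst-case statements in high dimension. Our instances have dimension polynomial in $B$, $\Delta$ and $1/\epsilon$ for the quadratic base, and exponential in $\Delta/\epsilon$ for the logarithmic bases. The latter cannot be avoided, since $n$ HVPs determine a Hessian on $\br^n$. Structured objectives that use the orthant barrier as a base, such as nonnegative matrix factorization, may be easier.

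\appendix
\section{The Logarithmic Barrier of the Orthant}

We prove the lower bound of Theorem~\ref{thm:log} for the unscaled base $\bar F(p)=-\sum_i\log p_i$. The idea is to spread each coordinate of $x$ over many variables that stay near $1$, where the barrier is comparable to a quadratic.

Let $\bar f$ be the function \eqref{eq:hard} in the logarithmic case, and let $M=\lceil64D^2\rceil$. For each scalar coordinate $x^{(i)}$ of $x$, introduce variables $q_{i,1},\dots,q_{i,M}\in(-\frac12,\frac12)$ and set $x^{(i)}=M^{-1/2}\sum_lq_{i,l}$. The linear map $q\mapsto x$ has norm one. With $p=(s,\mathbf 1+q)$, define
\[
\bar f_+(p)=\bar f(s,x)+\sum_{i,l}\zeta(q_{i,l}),\qquad\zeta(u)=-\sigma(8|u|-1)\log(\tfrac12-|u|).
\]
The starting point is given by $t=3D$ and $q=0$. The function $\zeta$ is smooth, even and nonnegative. It vanishes on $[-\frac14,\frac14]$, is nondecreasing on $[0,\frac12)$, and equals $-\log(\frac12-|u|)$ for $|u|\ge\frac38$. Hence $\zeta''\ge-C$ and $|\zeta'''|\le C(1+\max\{\zeta'',0\})^{3/2}$.

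\paragraph{Membership in the class}
On the domain of $\bar f_+$, the local norm of $\bar F$ is within a factor two of $(\dot t^2+\|\dot q\|^2)^{1/2}$, with equality at the starting point. So \eqref{eq:sc} holds for $\bar f_+$ with a larger $C_2$ and with $Q$ replaced by $Q+\sum_{i,l}\max\{\zeta''(q_{i,l}),0\}\dot q_{i,l}^2$. We use this larger $C_2$ to define $K_1$ and $K_2$ throughout the paper. The added sum vanishes at the starting point, \eqref{eq:gap} still holds, and closedness follows because $\zeta\to\infty$ at $\pm\frac12$. Thus Lemma~\ref{lem:member} holds for $\bar f_+$.

\paragraph{Stationary points}
Let $(\tau,v)$ be a direction given by Lemma~\ref{lem:grad}, and suppose that $v^{(i)}>0$. Either $\|x\|<D$ or $x^{(i)}=v^{(i)}>0$. In both cases the mean of $q_{i,1},\dots,q_{i,M}$, which is $x^{(i)}/\sqrt M$, is at least $-1/8$. Therefore the number $M_i$ of indices $l$ with $q_{i,l}\ge-1/4$ is at least $M/6$, and $\zeta'(q_{i,l})\ge0$ for each of them. Put $\dot q_{i,l}=v^{(i)}\sqrt M/M_i$ for those indices and $\dot q_{i,l}=0$ for the others. Proceed symmetrically when $v^{(i)}<0$, and put $\dot q_{i,l}=0$ when $v^{(i)}=0$.

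Then $\dot x=v$, $\|\dot q\|\le\sqrt6\|v\|$, and the $\zeta$ terms have nonnegative derivative along $\dot q$. Consequently $\|\nabla_{(t,q)}\bar f_+\|\ge\eta/(2\sqrt6)>20K_1\epsilon$ unless both $\|x\|<D$ and $|b_N|\ge2$.

Now let $\nu(p)\le\epsilon$, and define $\hat p$ as in Lemma~\ref{lem:nu}. Equation \eqref{eq:prox} becomes $\hat p_i\,\partial_i\bar f_+(\hat p)=2K_1(p_i-\hat p_i)/p_i$. Since $1+\hat q_{i,l}>1/2$, this gives $\|\nabla_{(t,q)}\bar f_+(\hat p)\|\le8K_1\epsilon$. Also $\|x-\hat x\|\le\|q-\hat q\|\le3\epsilon\le r$. So the conclusion of Lemma~\ref{lem:nu} holds.

\paragraph{Queries}
The map $q\mapsto x$, the function $\zeta$ and the domain do not depend on $U_1,\dots,U_L$. One query to $\bar f$ therefore answers one query to $\bar f_+$, and the simulation in Section~\ref{sec:lower} gives the same lower bound. \qed

\end{document}
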